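# The Price of a Network: Near-Optimal Total Communication for Decentralized Learning on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of communication rounds needed for decentralized optimization is well understood, but the number of messages needed on a given network is not. We determine it for every connected graph, up to logarithmic factors in the number of nodes $V$. The answer is governed by one quantity $\Lambda$: the least total cost of edge rates under which every set of $k\le V/2$ nodes has boundary rate at least $\sqrt{k/V}$. For smooth, strongly convex problems with condition number $\kappa$, the optimal cost is $\widetilde\Theta((W+\Lambda\sqrt\kappa)\log(1/\varepsilon))$, where $W$ is the cost of a minimum spanning tree. For mean-square $L$-smooth non-convex problems with initial gap $F$, it is $\widetilde\Theta(W+\Lambda LF/\varepsilon^2)$. Both costs are attained, under arbitrary data heterogeneity, by "Nested-Walk", a method that sends a token on random closed walks of many different lengths. The lower bounds hold for all linear-span protocols, including gossip and any number of random walks. In particular, a two-dimensional torus needs about $\sqrt{V\kappa}$ messages per digit of accuracy when $\kappa\ge V$, which is as few as a complete graph.

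## 1 Introduction

In decentralized learning, the nodes of a network train a common model on local data by exchanging messages with their neighbors. A message is typically as large as the model, so the total number of transmissions is a basic measure of cost. Two families of methods compete on this measure: gossip and random walks.

Gossip methods let all nodes compute and average repeatedly. Their accelerated versions use an optimal number of rounds in the worst case over graphs with a given spectral gap [15, 22]. However, a round involves the whole network. Even aggregation along a spanning tree sends order $V\sqrt\kappa$ messages per digit of accuracy.

Random walk methods pass a token from node to node and send one message per step. On the complete graph they inherit the $\sqrt{V\kappa}$ complexity of finite-sum optimization [12]. On other graphs their guarantees degrade with a mixing or hitting time [7, 12].

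Comparing these guarantees does not tell us whether either family is close to the best possible. We therefore ask: *on a given graph, how much communication is necessary and sufficient, when the algorithm may choose who talks to whom and when?* To our knowledge, this question has been open even for the two-dimensional torus. We contribute the following.

**A network constant.** We identify a linear program over cuts whose value $\Lambda$ captures the effect of the topology. It is defined for arbitrary positive edge costs.

**Design of Nested-Walk.** A walk that visits $4^j$ random nodes is launched about once every $2^j$ iterations and brings back a gradient increment. We prove that each of these scales costs $O(\Lambda)$ per iteration on every graph.

**Acceleration under persistent errors.** An increment is reused for many iterations, so the gradient estimate is conditionally biased. We show that one extrapolation term per scale absorbs this bias and preserves the $\sqrt\kappa$ rate, at the price of one logarithm.

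**Matching lower bounds on every graph.** They hold even if local computation is free, a message may carry arbitrarily many vectors, and the schedule is chosen with full knowledge of the problem.

## 2 Related Work

Lower bounds on communication rounds go back to Arjevani and Shamir [3] and Scaman et al. [22], who split a chain-structured function between two groups of nodes. Such an instance constrains the traffic between two groups, but not the total traffic in the network. Asynchronous accelerated methods [8, 20] activate individual edges, yet their guarantees still require at least order $V\sqrt\kappa$ activations. Tyurin [23] studies optimal time under bandwidth constraints, which is a different resource from total cost.

For a walk prescribed by a Markov chain, Even [7] gives upper and lower bounds in terms of the hitting time. Powell and Lyu [21] treat general recurrent sampling. Yeh and Chen [24] prove iteration lower bounds for several tokens on complete graphs. These lower bounds do not cover protocols that choose their own routes. On the complete graph, our results agree up to logarithms with the known finite-sum complexities [2, 9, 16, 17].

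We build on several existing techniques. Our estimator is a form of the nested variance reduction of Zhou, Xu and Gu [25], with random refresh times as in [14, 17]. The pull toward stored points is the negative momentum of Katyusha [2], and several momentum time scales appear in Lucas et al. [18]. A dedicated node that stores a copy for each walk and merges increments appears in Gholami and Seferoglu [10]. Our geometric arguments use greedy Steiner trees [13], disjoint ball selection [19] and moats [11]. Our lower bounds combine the splitting of [3, 22] with direct sums [1, 9, 16] and with summation over cuts, as used in communication complexity by Chattopadhyay et al. [6]. What is new is the characterization by $\Lambda$, the bound on random tours in terms of $\Lambda$, and the accelerated analysis of the nested estimator.

## 3 Setup and Algorithm Design

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $V\ge2$ nodes. A message across edge $e$ costs $c_e>0$, so unit costs count messages. Write $\operatorname{dist}$ for the shortest-path distance and $W$ for the cost of a minimum spanning tree. The nodes minimize
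$$f(x)=\frac1V\sum_{v\in\mathcal V}f_v(x),$$
where only node $v$ can access $f_v$. The variable lies in $\mathbb R^d$ or, as is customary for dimension-free bounds [22], in $\ell^2$. The initial point is $0$, and $f^*=\inf f$.

We use the linear-span model of [22], but charge for each message. Every node $v$ has a subspace as its memory, initially $\{0\}$. A *protocol* is a finite, possibly random, sequence of actions of two kinds.

- Node $v$ adds $\nabla f_v(x)$ to its memory, for some $x$ in its memory. This is free.
- A node sends vectors from its memory across an incident edge $e$, and the receiver adds them to its own. This costs $c_e$.

Finally, a node fixed in advance outputs a vector $\hat x$ from its memory.

For $S\subseteq\mathcal V$, let $\pi(S)=|S|/V$ and let $\partial S$ be the set of edges leaving $S$. Put $\mathcal S=\{S:1\le|S|\le V/2\}$. The *network constant* is
$$\Lambda=\min\Big\{\sum_{e}c_e\phi_e\ :\ \phi\ge0,\quad \sum_{e\in\partial S}\phi_e\ge\sqrt{\pi(S)}\ \text{ for all }S\in\mathcal S\Big\}.\tag{1}$$
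Our algorithms do not need to compute it.

### 3.1 Nested-Walk Algorithm

Let Node 0 be a node of minimum average distance to all nodes. Set $J=\lceil\log_4V\rceil$ and $p_j=2^{-j}$. For each level $j\in\{0,\dots,J\}$, Node 0 stores a point $w^j$, initially $x_0$, and an estimate $h^j$ of $\nabla f(w^j)$.

Given nodes $v_1,\dots,v_m$, join $v_1$ to Node 0 by a shortest path, and join each later $v_i$ to its nearest predecessor in the same way. The *tour* of $v_1,\dots,v_m$ is a depth-first traversal of a spanning tree of the union of these paths, starting and ending at Node 0.

> **Algorithm 1** Nested-Walk gradient $g_t$ at the point $x_t$
>
> 1. If $t=0$, set $\ell_t=J$. Otherwise draw $\ell_t\in\{0,\dots,J\}$ independently, with $\Pr(\ell_t\ge j)=p_j$.
> 2. If $\ell_t=J$, send the token around a minimum spanning tree and collect $g_t=\nabla f(x_t)$.
> 3. If $\ell_t=j<J$, draw $m=4^j$ independent uniform nodes. Send the token along their tour and set
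> $$g_t=h^{j+1}+\frac1m\sum_{i=1}^m\big(\nabla f_{v_i}(x_t)-\nabla f_{v_i}(w^{j+1})\big).$$
> 4. For all $j\le\ell_t$, set $(w^j,h^j)\leftarrow(x_t,g_t)$.

The token carries at most three vectors: two points and a running sum. Routes do not depend on the data, so they can be generated from a shared random seed. Only Node 0 stores vectors between visits.

For non-convex problems, Nested-Walk takes the steps $x_{t+1}=x_t-\eta g_t$ and outputs a uniformly random one of $x_0,\dots,x_{T-1}$.

### 3.2 Accelerated Nested-Walk Algorithm

For strongly convex problems we run Algorithm 2 in stages, starting each stage at the output of the previous one. Node 0 also stores a copy $\bar z^j$ of the sequence $z_t$ for each level.

> **Algorithm 2** One stage of Accelerated Nested-Walk, with parameters $\gamma,\beta,T$
>
> 1. Set $y_0=z_0=x_0$, and $w^j=\bar z^j=x_0$ for all $j$.
> 2. For $t=0,\dots,T-1$, execute lines 3–6.
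> 3. $\quad u_t=z_t+\frac1J\sum_{j=0}^{J-1}(1-p_j)(z_t-\bar z^j)$.
> 4. $\quad x_t=\big(\gamma u_t+y_t+\sum_{j=1}^Jp_jw^j\big)\big/\big(\gamma+1+\sum_{j=1}^Jp_j\big)$.
> 5. $\quad$ Obtain $g_t$ from Algorithm 1, and set $\bar z^j\leftarrow z_t$ for all $j\le\ell_t$.
> 6. $\quad y_{t+1}=x_t-\frac1{2L}g_t$ and $z_{t+1}=z_t-\beta g_t$.
> 7. Output $\frac1T\sum_{t<T}x_t$.

Line 3 extrapolates $z_t$ on all time scales at once. In the analysis, it produces a negative term on each scale, which pays for the error that persists on that scale. For either algorithm, the result can be delivered to every node at an additional cost of $W$.

## 4 Convergence Analysis

We consider two problem classes. Neither restricts the heterogeneity $\|\nabla f_v-\nabla f\|$.

1. **Smooth and strongly convex.** Each $f_v$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
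2. **Mean-square smooth and non-convex.** For all $x,y$, we have $\frac1V\sum_v\|\nabla f_v(x)-\nabla f_v(y)\|^2\le L^2\|x-y\|^2$. Moreover, $f(0)-f^*\le F$.

All implicit constants in the theorems are absolute.

### 4.1 Cost per iteration

**Theorem 4.1. Cost of a walk.** *The tour of $m$ independent uniform nodes has expected cost at most $246\Lambda\sqrt m$, and $W\le178\Lambda\sqrt V$. For $t\ge1$, a call of Algorithm 1 has expected cost $O(\Lambda\log V)$ and evaluates at most $3\sqrt V$ local gradients in expectation.*

*Proof.* See Appendix B. ∎

### 4.2 Convergence w.r.t. total communication

**Theorem 4.2. Accelerated Nested-Walk.** *Under Assumption 1, let $\varepsilon\in(0,\frac12]$ and*
$$\gamma=\frac1{3\sqrt\kappa},\qquad\beta=\frac1{18JL\gamma},\qquad T=\lceil24J\sqrt\kappa\rceil .$$
*After $\lceil\log_2(1/\varepsilon)\rceil$ stages, $\mathbb Ef(\hat x)-f^*\le\varepsilon(f(0)-f^*)$. The expected communication cost is*
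$$O\big((W+\Lambda\sqrt\kappa\log^2V)\log(1/\varepsilon)\big),$$
*and the expected number of local gradients is $O((V+\sqrt{V\kappa}\log V)\log(1/\varepsilon))$.*

*Proof.* See Appendix C. ∎

**Theorem 4.3. Nested-Walk.** *Under Assumption 2, let $\eta=1/(4L\sqrt J)$ and $T=\lceil8\sqrt J\,LF/\varepsilon^2\rceil$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. The expected communication cost is*
$$O\Big(W+\frac{\Lambda LF}{\varepsilon^2}\log^{3/2}V\Big),$$
*and the expected number of local gradients is $O(V+\sqrt{V\log V}\,LF/\varepsilon^2)$.*

*Proof.* See Appendix D. ∎

**Computation.** Up to logarithms, the gradient counts are those of the best centralized finite-sum methods [2, 17]. The savings in communication therefore require almost no additional computation.

**Effect of the topology.** With unit costs, Appendix F shows that
$$\tfrac12\sqrt V\le\Lambda\le\sqrt{V\bar d},$$
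where $\bar d$ is the average distance from Node 0. Table 1 gives examples. Besides gossip and spanning-tree aggregation, it includes a stronger baseline assembled from known parts: Katyusha [2] with mini-batches of size $\sqrt V$, each collected along a shortest tour.

**Table 1.** Coefficient of $\sqrt\kappa\log(1/\varepsilon)$ in the number of messages, up to logarithmic factors in $V$.

| Topology | Accelerated gossip on all edges [15, 22] | Spanning tree [22] | Routed mini-batch Katyusha | Nested-Walk and lower bound ($\Lambda$) |
|---|---|---|---|---|
| Cycle | $V^2$ | $V$ | $V$ | $V$ |
| 2D torus | $V^{3/2}$ | $V$ | $V^{3/4}$ | $V^{1/2}$ |
| 3D torus | $V^{4/3}$ | $V$ | $V^{2/3}$ | $V^{1/2}$ |
| Bounded-degree expander | $V$ | $V$ | $V^{1/2}$ | $V^{1/2}$ |
| Complete | $V^2$ | $V$ | $V^{1/2}$ | $V^{1/2}$ |

On the 2D torus, sending one vector across the network already takes order $\sqrt V$ messages. An entire accelerated iteration can be performed for nearly this price.

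## 5 Optimality of Nested-Walk among All Protocols

In this section a message may contain any number of vectors. The choice of actions may depend arbitrarily on the graph and on all local functions.

**Theorem 5.1. Strongly convex lower bound.** *Fix any graph, edge costs and output node, and let $\kappa=L/\mu\ge2$. There are $L$-smooth, $\mu$-strongly convex quadratics $f_v$ on $\ell^2$ with the following property. For every $\varepsilon\in(0,1)$, any protocol with $\mathbb Ef(\hat x)-f^*\le\varepsilon(f(0)-f^*)$ has expected cost at least*
$$\frac1{32}\Big(\frac W{\log(2V+2)}+\Lambda\sqrt\kappa\Big)\log\frac1\varepsilon .$$

**Theorem 5.2. Non-convex lower bound.** *Fix any graph, edge costs and output node, and let $0<\varepsilon^2\le LF$. There are functions satisfying Assumption 2 on which any protocol with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ has expected cost $\Omega(W+\Lambda LF/\varepsilon^2)$.*

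*Proofs.* See Appendix E. ∎

**Tightness.** On every graph, and throughout these parameter ranges, the upper and lower bounds differ by a factor $O(\log^2V)$ under Assumption 1 and $O(\log^{3/2}V)$ under Assumption 2. The gap does not grow with $\kappa$ or $1/\varepsilon$. The convex case follows.

**Corollary 5.3.** *Consider convex $L$-smooth functions $f_v$ whose average has a minimizer of norm at most $R$, and let $\varepsilon\le LR^2/16$. Up to logarithmic factors in $V$ and $LR^2/\varepsilon$, the optimal worst-case cost of reaching $\mathbb Ef(\hat x)-f^*\le\varepsilon$ is $W+\Lambda\sqrt{LR^2/\varepsilon}$.*

*Proof.* For the upper bound, add $\frac{\varepsilon}{2R^2}\|x\|^2$ to each $f_v$. The initial gap is at most $LR^2/2$, and it suffices to reduce it to $\varepsilon/2$ by Theorem 4.2. For the lower bound, take $\mu=8\varepsilon/R^2$ in Theorem 5.1 and scale the linear terms so that the minimizer has norm $R$. The initial gap is then at least $4\varepsilon$, so the protocol must reach relative accuracy $1/4$. ∎

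## 6 Conclusions

Up to logarithms, the total communication needed for smooth decentralized optimization is determined by the minimum spanning tree and the cut program (1). A single token attains it, provided that the token follows random tours of all lengths at suitable frequencies.

Our results have limitations. A polylogarithmic gap in $V$ remains, and the lower bounds are for linear-span protocols. The algorithms assume a known, fixed topology and a coordinating node, and they are not designed to minimize wall-clock time. The trade-off between time and total communication is left open.

## Appendix A: Notation Table

| Symbol | Meaning |
|---|---|
| $W,\ \Lambda$ | Minimum spanning tree cost; value of (1) |
| $\pi(S),\ \mathcal S$ | Fraction of nodes in $S$; nonempty sets with $\pi(S)\le1/2$ |
| $J,\ p_j,\ \ell_t$ | $\lceil\log_4V\rceil$; $2^{-j}$; level of iteration $t$ |
| $\tau_j(t)$ | Last iteration $s\le t$ with $\ell_s\ge j$ |
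| $w^j_t$ | Value of $w^j$ at the start of iteration $t$ |
| $e_t$ | Estimation error $g_t-\nabla f(x_t)$ |
| $\sigma^2(x,w)$ | $\frac1V\sum_v\Vert\nabla f_v(x)-\nabla f_v(w)\Vert^2$ |
| $D(w,x)$ | $f(w)-f(x)-\langle\nabla f(x),w-x\rangle$ |
| $B(v,s)$ | Open ball $\{u:\operatorname{dist}(u,v)<s\}$ |

## Appendix B: Proof of Theorem 4.1

We first show that balls around a typical node grow at least quadratically. We then bound the distance to the nearest of $m$ random nodes, and finally sum these distances along the tour.

Let $\phi$ be optimal in (1), and write $\phi(\partial S)=\sum_{e\in\partial S}\phi_e$. Every function $h:\mathcal V\to[0,\infty)$ satisfies
$$\sum_{e=\{u,u'\}}\phi_e\,|h(u)-h(u')|=\int_0^\infty\phi(\partial\{h>s\})\,ds.\tag{2}$$
For $\alpha\in[0,1)$, let $r_\alpha(v)$ be the distance from $v$ to its $(\lfloor\alpha V\rfloor+1)$-th nearest node, counting $v$ as the first. The function $r_\alpha$ is 1-Lipschitz, and $\pi(B(v,r_\alpha(v)))\le\alpha$. Let $\bar r(\alpha)$ be its average over $v$.

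**Lemma B.1 (Growth of Balls).** *For $\alpha\le1/2$, we have $\bar r(\alpha)\le16\Lambda\sqrt\alpha$.*

*Proof.* If $\alpha<1/V$, then $r_\alpha=0$. Otherwise, for each $v$, choose $s(v)\in(0,r_\alpha(v)]$ to maximize $s/\sqrt{\pi(B(v,s))}$. The maximum exists because the denominator is a positive, left-continuous step function.

Process the nodes in decreasing order of $s(v)$. Keep a node unless it lies in $B(u,s(u))$ for a previously kept node $u$. Call the kept nodes $v_i$, and put $s_i=s(v_i)$ and $b_i=\pi(B(v_i,s_i))$. These balls cover $\mathcal V$, and $\operatorname{dist}(v_i,v_k)\ge\max(s_i,s_k)$ for $i\ne k$. The choice of $s_i$ gives
$$r_\alpha(v_i)\le s_i\sqrt{\alpha/b_i},\qquad\sqrt{\pi(B(v_i,s))}\ge\frac s{s_i}\sqrt{b_i}\quad(0<s\le s_i).\tag{3}$$
Every $v\in B(v_i,s_i)$ has $r_\alpha(v)\le r_\alpha(v_i)+s_i\le2r_\alpha(v_i)$. Hence
$$\bar r(\alpha)\le2\sum_ib_i\,r_\alpha(v_i)\le2\sqrt\alpha\sum_is_i\sqrt{b_i}.\tag{4}$$

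The functions $h_i=(s_i/2-\operatorname{dist}(v_i,\cdot))_+$ are 1-Lipschitz and have disjoint supports. If $u$ and $u'$ lie in the supports of $h_i$ and $h_k$ with $i\ne k$, then
$$h_i(u)+h_k(u')\le\operatorname{dist}(v_i,v_k)-\operatorname{dist}(v_i,u)-\operatorname{dist}(v_k,u')\le\operatorname{dist}(u,u').$$
Thus $\sum_i|h_i(u)-h_i(u')|\le c_e$ for every edge $e=\{u,u'\}$. The balls $B(v_i,s)$ with $0<s\le s_i$ belong to $\mathcal S$. By (2), feasibility of $\phi$, and (3),
$$\Lambda\ge\sum_i\int_0^{s_i/2}\sqrt{\pi(B(v_i,s))}\,ds\ge\frac18\sum_is_i\sqrt{b_i}.$$
Combining this with (4) proves the lemma. ∎

**Lemma B.2 (Distance to a Random Sample).** *The average distance $\bar d$ from Node 0 is at most $13\Lambda$. For independent uniform nodes $v,v_1,\dots,v_m$,*
$$\rho(m):=\mathbb E\min_{i\le m}\operatorname{dist}(v,v_i)\le55\Lambda/\sqrt m .$$

*Proof.* By Lemma B.1, some node $o$ has $r:=r_{1/2}(o)\le12\Lambda$. For $s\ge r$, the set $A_s=\{u:\operatorname{dist}(o,u)>s\}$ is empty or belongs to $\mathcal S$. Therefore $\pi(A_s)\le\sqrt{\pi(A_s)}\le\phi(\partial A_s)$. Applying (2) to $\operatorname{dist}(o,\cdot)$ gives
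$$\bar d\le\int_0^\infty\pi(A_s)\,ds\le r+\Lambda\le13\Lambda .$$
The triangle inequality then gives $\rho(1)\le26\Lambda$.

For fixed $v$, the distance to a uniform node has the law of $r_U(v)$, with $U$ uniform on $[0,1)$. The minimum $U_{\min}$ of $m$ such variables has density $m(1-\alpha)^{m-1}$, so
$$\rho(m)=\int_0^1\bar r(\alpha)\,m(1-\alpha)^{m-1}d\alpha .$$
The range $\alpha\le1/2$ contributes at most $16\Lambda\,\mathbb E\sqrt{U_{\min}}\le16\Lambda/\sqrt m$. The rest contributes at most $m2^{1-m}\rho(1)\le39\Lambda/\sqrt m$, since $m^{3/2}2^{1-m}\le3/2$. ∎

We can now prove the theorem. The paths that define the tour have expected total cost
$$\bar d+\sum_{i=1}^{m-1}\rho(i)\le123\Lambda\sqrt m,$$
and the traversal at most doubles this. To bound $W$, take $m=V$ and also join every node to its nearest sample. This yields a connected spanning subgraph of expected cost at most $123\Lambda\sqrt V+V\rho(V)\le178\Lambda\sqrt V$.

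For $t\ge1$ and $j<J$ we have $\Pr(\ell_t=j)=2^{-j-1}$. Also $\sqrt V\le2^J<2\sqrt V$. The expected cost of a call is therefore at most
$$\sum_{j<J}2^{-j-1}\cdot246\Lambda\,2^j+2^{-J}\cdot2W\le(123J+356)\Lambda .$$
Its expected number of gradients is at most $\sum_{j<J}2^{-j-1}\cdot2\cdot4^j+2^{-J}V\le3\sqrt V$. ∎

## Appendix C: Proof of Theorem 4.2

We decompose the error by level, show that the extrapolation absorbs it, and then combine this with a descent step. Sums over $t$ range over $0\le t<T$. Both algorithms determine $x_t$ and $w^j_t$ before drawing $\ell_t$. For $j<J$, define
$$\xi^j_t=e_{\tau_j(t)}-e_{\tau_{j+1}(t)} .$$

**Lemma C.1 (Error of Nested-Walk).** *The following hold for both algorithms.*

*(i) $e_t=\sum_{j<J}\xi^j_t$.*

*(ii) Suppose that, given the whole sequence of levels, $Y$ depends only on nodes sampled before iteration $\tau_j(t)$. Then $\mathbb E\langle\xi^j_t,Y\rangle=0$. Moreover, $\mathbb E\|e_t\|^2=\sum_{j<J}\mathbb E\|\xi^j_t\|^2$.*

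*(iii) $\sum_t\mathbb E\|\xi^j_t\|^2\le\frac12p_j^2\sum_t\mathbb E\,\sigma^2(x_t,w^{j+1}_t)$.*

*Proof.* The sum in (i) telescopes, with $\tau_0(t)=t$ and $e_{\tau_J(t)}=0$.

Condition on all levels and put $s=\tau_j(t)$. If $\ell_s>j$, then $\tau_{j+1}(t)=s$ and $\xi^j_t=0$. If $\ell_s=j$, then iteration $s$ uses the pair stored at iteration $\tau_{j+1}(t)<s$. In that case
$$\xi^j_t=4^{-j}\sum_{i=1}^{4^j}\big(\nabla f_{v_i}(x_s)-\nabla f_{v_i}(w_s^{j+1})\big)-\big(\nabla f(x_s)-\nabla f(w_s^{j+1})\big).$$
Given the earlier samples, this vector has mean zero and second moment at most $p_j^2\sigma^2(x_s,w_s^{j+1})$. Every $\xi^i_t$ with $i>j$ is determined by those earlier samples. This proves (ii).

For (iii), let $t\ge1$ and condition instead on iterations $0,\dots,t-1$. With probability $1-p_j$, we have $\xi^j_t=\xi^j_{t-1}$. With probability $p_j/2$, it is drawn afresh. Otherwise it is zero. Thus
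$$\mathbb E\|\xi^j_t\|^2\le(1-p_j)\,\mathbb E\|\xi^j_{t-1}\|^2+\tfrac12p_j^3\,\mathbb E\,\sigma^2(x_t,w_t^{j+1}).$$
Sum over $t$ and use $\xi^j_0=0$. ∎

Fix one stage and condition on its starting point $x_0$. Let $x^*$ minimize $f$, and define
$$\mathcal G=\sum_t\mathbb E\|g_t\|^2,\qquad\mathcal N=\sum_t\sum_{j<J}\frac{\mathbb E\|\xi^j_t\|^2}{p_j},\qquad\mathcal D=\sum_t\sum_{j=1}^Jp_j\,\mathbb ED(w^j_t,x_t).$$
Convexity and $L$-smoothness of each $f_v$ give the standard bound $\sigma^2(x,w)\le2L\,D(w,x)$. Since $p_j/2=p_{j+1}$, Lemma C.1 yields
$$\sum_t\mathbb E\|e_t\|^2\le\mathcal N\le2L\mathcal D.\tag{5}$$

**Lemma C.2 (Extrapolation Absorbs the Error).** *The iterates of Algorithm 2 satisfy*
$$\sum_t\mathbb E\langle\nabla f(x_t),u_t-x^*\rangle\le\frac{\|x_0-x^*\|^2}{2\beta}+\beta\mathcal G+\frac{9\beta J}2\mathcal N .$$

*Proof.* For $j<J$, define
$$m^j_t=\sum_{s=\tau_j(t)}^{t-1}g_s,\qquad M^j_0=0,\qquad M^j_{t+1}=m^j_t+g_t .$$
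Then $m^j_t=\mathbf 1\{\ell_t<j\}M^j_t$, and the difference $z_t-\bar z^j$ in line 3 equals $-\beta M^j_t$. Introduce the virtual point
$$\tilde u_t=z_t-\frac\beta J\sum_{j<J}m^j_t .$$
Its conditional mean given iterations $0,\dots,t-1$ is $u_t$. Consequently,
$$\mathbb E\langle\nabla f(x_t),u_t-x^*\rangle=\mathbb E\langle g_t,\tilde u_t-x^*\rangle-\mathbb E\langle e_t,\tilde u_t-x^*\rangle.\tag{6}$$
We bound the two terms separately, using $\mathcal M=\sum_t\sum_{j<J}p_j\,\mathbb E\|m^j_t\|^2$.

*First term.* Expanding $\|z_{t+1}-x^*\|^2$ and telescoping gives
$$\sum_t\mathbb E\langle g_t,z_t-x^*\rangle\le\frac{\|x_0-x^*\|^2}{2\beta}+\frac\beta2\mathcal G .$$
Next, we have
$$-2\langle g_t,m^j_t\rangle=\|g_t\|^2+\|m^j_t\|^2-\|M^j_{t+1}\|^2,\qquad \mathbb E\|m^j_t\|^2=(1-p_j)\,\mathbb E\|M^j_t\|^2 .$$
Summing over $t$, and using $M^j_0=0$ and $\|m^j_t\|\le\|M^j_t\|$, gives
$$-2\sum_t\mathbb E\langle g_t,m^j_t\rangle\le\mathcal G-p_j\sum_t\mathbb E\|m^j_t\|^2 .$$
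Therefore
$$\sum_t\mathbb E\langle g_t,\tilde u_t-x^*\rangle\le\frac{\|x_0-x^*\|^2}{2\beta}+\beta\mathcal G-\frac\beta{2J}\mathcal M.\tag{7}$$

*Second term.* Fix $j$ and write $z_t=z_{\tau_j(t)}-\beta m^j_t$. Given the levels, $z_{\tau_j(t)}$ depends only on samples drawn before iteration $\tau_j(t)$. The same is true of $m^i_t-m^j_t$ for every $i\ge j$. By Lemma C.1(ii),
$$-\mathbb E\langle\xi^j_t,\tilde u_t-x^*\rangle=\beta\,\mathbb E\Big\langle\xi^j_t,\ \Big(1+\frac{J-j}J\Big)m^j_t+\frac1J\sum_{i<j}m^i_t\Big\rangle .$$
Define $A_j,B_i\ge0$ by $A_j^2=p_j^{-1}\sum_t\mathbb E\|\xi^j_t\|^2$ and $B_i^2=p_i\sum_t\mathbb E\|m^i_t\|^2$. For $i\le j$, Cauchy–Schwarz gives
$$\sum_t\mathbb E\langle\xi^j_t,m^i_t\rangle\le\sqrt{p_j/p_i}\,A_jB_i\le A_jB_i .$$
Since $\sum_jA_j^2=\mathcal N$ and $\sum_iB_i^2=\mathcal M$, we obtain
$$-\sum_t\mathbb E\langle e_t,\tilde u_t-x^*\rangle\le2\beta\sum_jA_jB_j+\frac\beta J\sum_jA_j\sum_iB_i\le3\beta\sqrt{\mathcal N\mathcal M}\le\frac\beta{2J}\mathcal M+\frac{9\beta J}2\mathcal N.\tag{8}$$
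Sum (6) over $t$ and insert (7) and (8). The terms in $\mathcal M$ cancel. ∎

We now prove the theorem. For any $\eta>0$, smoothness of $f$ gives
$$f(x_t-\eta g_t)\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac\eta2(1-L\eta)\|g_t\|^2+\frac\eta2\|e_t\|^2.\tag{9}$$
Line 4 of Algorithm 2 says that $\gamma(x_t-u_t)=(y_t-x_t)+\sum_{j=1}^Jp_j(w^j_t-x_t)$. By convexity,
$$\gamma(f(x_t)-f^*)\le\gamma\langle\nabla f(x_t),u_t-x^*\rangle+f(y_t)-f(x_t)+\sum_{j=1}^Jp_j\big(f(w^j_t)-f(x_t)-D(w^j_t,x_t)\big).\tag{10}$$
The function values on the right telescope. First, (9) with $\eta=1/(2L)$ gives
$$f(y_t)-f(x_t)\le f(y_t)-f(y_{t+1})-\frac{\|g_t\|^2}{8L}+\frac{\|e_t\|^2}{4L}.$$
Second, $w^j$ is replaced by $x_t$ with probability $p_j$, so
$$p_j\,\mathbb E[f(w^j_t)-f(x_t)]=\mathbb E[f(w^j_t)-f(w^j_{t+1})].$$
This also holds at $t=0$, where both sides vanish.

Put $F_0=f(x_0)-f^*$. Summing (10) and applying Lemma C.2 and (5), we get
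$$\gamma\sum_t\mathbb E[f(x_t)-f^*]\le(J+1)F_0+\frac{\gamma\|x_0-x^*\|^2}{2\beta}+\Big(\gamma\beta-\frac1{8L}\Big)\mathcal G+\Big(9\gamma\beta JL-\frac12\Big)\mathcal D .$$
Since $\gamma\beta=1/(18JL)$, the last two terms are nonpositive. Strong convexity gives $\|x_0-x^*\|^2\le2F_0/\mu$, so the second term is at most $18J\kappa\gamma^2F_0=2JF_0$. By Jensen's inequality, the expected gap of the output is at most
$$\frac{4JF_0}{\gamma T}=\frac{12J\sqrt\kappa}T\,F_0\le\frac{F_0}2 .$$
Each stage thus halves the expected gap. Its first iteration costs $2W$ and evaluates $V$ gradients. Theorem 4.1 applies to its remaining $T-1\le24J\sqrt\kappa$ iterations, which gives the stated totals. ∎

## Appendix D: Proof of Theorem 4.3

**Lemma D.1 (Bounding the Error by the Steps).** *Under Assumption 2, the iterates $x_{t+1}=x_t-\eta g_t$ satisfy $\sum_t\mathbb E\|e_t\|^2\le8JL^2\eta^2\mathcal G$, where $\mathcal G=\sum_t\mathbb E\|g_t\|^2$.*

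*Proof.* Fix $j\in\{1,\dots,J\}$ and let $a_t=(\mathbb E\|x_t-w^j_t\|^2)^{1/2}$, so that $a_0=0$. We have
$$x_{t+1}-w^j_{t+1}=\mathbf 1\{\ell_t<j\}(x_t-w^j_t)-\eta g_t .$$
The level $\ell_t$ is independent of $x_t-w^j_t$. Minkowski's inequality therefore gives
$$a_{t+1}\le\sqrt{1-p_j}\,a_t+\eta(\mathbb E\|g_t\|^2)^{1/2}.$$
Take Euclidean norms over $t$ and use $1-\sqrt{1-p_j}\ge p_j/2$. This yields $\sum_ta_t^2\le4\eta^2\mathcal G/p_j^2$. By Lemma C.1 and Assumption 2,
$$\sum_t\mathbb E\|e_t\|^2\le2L^2\sum_{j=1}^Jp_j^2\sum_t\mathbb E\|x_t-w^j_t\|^2\le8JL^2\eta^2\mathcal G .\qquad∎$$

Assumption 2 implies that $f$ is $L$-smooth, so (9) applies. For $\eta=1/(4L\sqrt J)$ we have $8JL^2\eta^2=\frac12\le1-L\eta$. Summing (9) and using Lemma D.1 gives
$$\sum_t\mathbb E\|\nabla f(x_t)\|^2\le2F/\eta=8\sqrt J\,LF\le T\varepsilon^2 .$$
The first iteration costs $2W$ and evaluates $V$ gradients, and Theorem 4.1 bounds the other $T-1$. ∎

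## Appendix E: Proofs of Theorems 5.1 and 5.2

We place a separate hard problem on each cut of a suitable packing. Progress on that problem requires messages across its cut, and the packing converts crossings into cost.

**Lemma E.1 (Packing of Cuts).** *There are weights $\lambda_S\ge0$, $S\in\mathcal S$, such that*
$$\sum_{S:\,e\in\partial S}\lambda_S\le c_e\ \ \text{for all }e,\qquad\sum_S\lambda_S\sqrt{\pi(S)}\ge\frac\Lambda2,\qquad\sum_S\lambda_S\ge\frac W4 .$$

*Proof.* Linear programming duality applied to (1) gives weights that satisfy the edge constraints and have $\sum_S\lambda_S\sqrt{\pi(S)}=\Lambda$.

For a second family, let $G_s$ be the spanning subgraph of edges with $c_e\le s$, and let $k(s)$ be its number of components. Give each proper subset of $\mathcal V$ a weight equal to half the length of $\{s\ge0:\text{it is a component of }G_s\}$. Transfer the weight of any set with more than $V/2$ nodes to its complement. An edge $e$ leaves at most two components, and only when $s<c_e$, so the edge constraints hold. The total weight is at least $\frac12\int_0^\infty(k(s)-1)\,ds$, which equals $W/2$ by Kruskal's algorithm.

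The average of the two families has all three properties. ∎

Let $N_S$ be the number of messages that a protocol sends across $\partial S$. The edge constraints imply
$$\text{cost}\ge\sum_S\lambda_SN_S.\tag{11}$$

The variable will have one block of coordinates for each $S$ with $\lambda_S>0$, and every $f_v$ will be a sum over blocks. Fix such a block and denote its coordinates by $x_1,x_2,\dots$. Let $U\in\{S,\mathcal V\setminus S\}$ be the side that does not contain the output node, and let $U'$ be the other side. Both $\pi(U)$ and $\pi(U')$ are at least $\pi(S)$.

Let $E_k$ be the span of the first $k$ coordinates, with $E_0=\{0\}$. We call the block *alternating* if the local gradients on $U$ map $E_k$ into itself for every odd $k$, and those on $U'$ do so for every even $k\ge0$.

**Lemma E.2 (Progress Requires Crossings).** *In an alternating block, the output lies in $E_{2N_S}$.*

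*Proof.* Let $k$ be the least odd integer such that the block components of all memories on $U$ lie in $E_k$. Let $k'$ be the least such even integer for $U'$. Initially $(k,k')=(1,0)$. Local actions and messages within a side change neither number. A crossing can raise the receiver's number only to the sender's number plus one. Hence $k'=0$ if $N_S=0$, and $k'\le N_S+1\le2N_S$ otherwise. ∎

### E.1 Strongly convex case

Put $a=\pi(S)(L-\mu)/2$, and let $b_S>0$ be chosen below. In block $S$, node $v$ holds
$$\frac\mu2\|x\|^2+\begin{cases}\dfrac a{\pi(U)}\Big(\dfrac12\sum_{k\ge2\text{ even}}(x_k-x_{k+1})^2-b_Sx_1\Big),&v\in U,\\[3mm]\dfrac a{\pi(U')}\cdot\dfrac12\sum_{k\text{ odd}}(x_k-x_{k+1})^2,&v\in U'.\end{cases}$$
Each sum involves disjoint pairs of coordinates. Hence the block is alternating, and the local Hessians lie between $\mu I$ and $LI$. The same bounds hold for the sum over blocks.

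The average over the nodes is
$$f^S(x)=\frac\mu2\|x\|^2+\frac a2\sum_{k\ge1}(x_k-x_{k+1})^2-ab_Sx_1 .$$
Its optimality conditions show that the minimizer has $x^*_k$ proportional to $b_Se^{-\theta_Sk}$, where $\theta_S>0$ solves
$$2\cosh\theta_S-2=\frac\mu a=\frac2{\pi(S)(\kappa-1)} .$$
We have $\theta^2\le2\cosh\theta-2$ and $e^\theta\le2\cosh\theta$. Since $\kappa\ge2$, it follows that
$$\frac1{\theta_S}\ge\max\Big\{\frac{\sqrt{\pi(S)\kappa}}2,\ \frac1{\log(2V+2)}\Big\}.\tag{12}$$

With $\delta=x-x^*$, the gap in this block is
$$f^S(x)-f^S(x^*)=\sum_{k\ge1}\Big(\frac\mu2\delta_k^2+\frac a2(\delta_k-\delta_{k+1})^2\Big).$$
At $x=0$, the $k$-th summand is proportional to $e^{-2\theta_Sk}$. For $x\in E_n$, the summands with $k>n$ are the same as at $0$. By Lemma E.2, the output therefore retains at least a fraction $e^{-4\theta_SN_S}$ of the initial gap of block $S$.

Let $Z=\sum_S\lambda_S/\theta_S$. Choose the $b_S$ so that block $S$ holds the fraction $\omega_S=\lambda_S/(\theta_SZ)$ of the total initial gap. Jensen's inequality and (11) give
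$$\varepsilon\ge\mathbb E\sum_S\omega_Se^{-4\theta_SN_S}\ge\exp\Big(-\frac4Z\,\mathbb E\sum_S\lambda_SN_S\Big)\ge\exp\Big(-\frac4Z\,\mathbb E[\text{cost}]\Big).$$
Thus $\mathbb E[\text{cost}]\ge\frac Z4\log(1/\varepsilon)$. By (12) and Lemma E.1,
$$Z\ge\frac14\max\Big\{\Lambda\sqrt\kappa,\ \frac W{\log(2V+2)}\Big\},$$
which proves Theorem 5.1. ∎

### E.2 Non-convex case

We use the function of Carmon et al. [5]. Let $\Psi(s)=0$ for $s\le\frac12$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-r^2/2}dr$, and define
$$H_K(x)=-\Psi(1)\Phi(x_1)+\sum_{i=2}^K\big(\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)\big).$$
They prove the following three facts:

- $\Psi$, $\Phi$ and their first two derivatives are bounded;
- $H_K(0)-\inf H_K\le12K$;
- $\|\nabla H_K(x)\|>1$ whenever $x_K=0$.

Write $H_K=H_K^{\rm odd}+H_K^{\rm even}$ according to the parity of $i$, counting the first term as $i=1$. Each part is a sum of terms in disjoint sets of at most two coordinates. Both parts are therefore $L_0$-smooth for an absolute constant $L_0$. For $i\ge2$, the $i$-th term has zero gradient when $x_{i-1}=0$.

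Define
$$n_S=1+\sqrt{\pi(S)}\,\frac{LF}{\varepsilon^2},\qquad Z=\sum_S\lambda_Sn_S,\qquad\omega_S=\frac{\lambda_Sn_S}Z,$$
$$\varepsilon_S=\varepsilon\sqrt{2\omega_S},\qquad L_S=\frac{L\sqrt{\pi(S)}}{2L_0},\qquad K_S=\Big\lfloor\frac{L_SF}{24\varepsilon^2}\Big\rfloor .$$

*Blocks with $K_S\ge1$.* Put $b=\varepsilon_S/L_S$. The nodes of $U$ and $U'$ hold, respectively,
$$\frac{L_Sb^2}{\pi(U)}H^{\rm odd}_{K_S}(x/b)\qquad\text{and}\qquad\frac{L_Sb^2}{\pi(U')}H^{\rm even}_{K_S}(x/b).$$
The block is alternating, and its average is $L_Sb^2H_{K_S}(x/b)$. The square of its mean-square smoothness constant is at most
$$L_S^2L_0^2\big(\pi(U)^{-1}+\pi(U')^{-1}\big)\le L^2 .$$
Its initial gap is at most $12K_S\varepsilon_S^2/L_S\le\omega_SF$. Call the block *finished* if $2N_S\ge K_S$.

*Blocks with $K_S=0$.* Use a single coordinate. Every node holds $\frac L2x^2$, and the nodes of $U$ also hold $-\varepsilon_Sx/\pi(U)$. This block is alternating, and each local function is $L$-smooth. Its initial gap is $\varepsilon_S^2/(2L)\le\omega_SF$, because $\varepsilon^2\le LF$. Call it *finished* if $N_S\ge1$.

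The blocks use disjoint coordinates and $\sum_S\omega_S=1$, so Assumption 2 holds. In both cases, a finished block has $N_S\ge cn_S$ for an absolute constant $c>0$. In an unfinished block, Lemma E.2 shows that the last coordinate of the output is zero, so the gradient in that block has norm at least $\varepsilon_S$. Hence
$$\varepsilon^2\ge\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2\,\mathbb E\sum_{S\text{ unfinished}}\omega_S .$$
The finished blocks thus have expected total weight at least $1/2$. By (11) and Lemma E.1,
$$\mathbb E[\text{cost}]\ge cZ\,\mathbb E\sum_{S\text{ finished}}\omega_S\ge\frac c2\Big(\frac W4+\frac{\Lambda LF}{2\varepsilon^2}\Big).$$
This proves Theorem 5.2. ∎

## Appendix F: Derivation of $\Lambda$ for Unit Costs

### F.1 General bounds

Adding the constraints of (1) over all single nodes counts each edge twice. This gives $2\Lambda\ge V/\sqrt V$, that is, $\Lambda\ge\frac12\sqrt V$.

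For the upper bound, take a shortest-path tree rooted at Node 0, and let $T_e$ be the set of nodes below a tree edge $e$. Set $\phi_e=\sqrt{\pi(T_e)}$ on the tree and $\phi_e=0$ elsewhere. For $S\in\mathcal S$, the side of the cut that does not contain Node 0 is covered by the sets $T_e$ of the tree edges in $\partial S$. Subadditivity of the square root shows that $\phi$ is feasible. Since $\sum_e\pi(T_e)=\bar d$, Cauchy–Schwarz gives $\Lambda\le\sqrt{V\bar d}$.

### F.2 Complete graph and cycle

On the complete graph $\bar d\le1$, so $\Lambda=\Theta(\sqrt V)$. On the cycle $\bar d=\Theta(V)$. The upper bound above and the inequality $\Lambda\ge\bar d/13$ of Lemma B.2 give $\Lambda=\Theta(V)$.

### F.3 Tori and expanders

Suppose that $G$ has $O(V)$ edges and that $|\partial S|\ge c\sqrt{|S|}$ for all $S\in\mathcal S$, with a constant $c>0$. Then $\phi_e=1/(c\sqrt V)$ is feasible, so $\Lambda=\Theta(\sqrt V)$.

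Bounded-degree expanders satisfy this condition by definition. Tori with equal side lengths and fixed dimension $k\ge2$ satisfy it by the edge-isoperimetric inequality for grids [4], which gives $|\partial S|\ge c_k|S|^{1-1/k}$ for $|S|\le V/2$.
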